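\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\rank}{\operatorname{rank}}

\title{\LARGE \bf The Gain Precision Needed to Guarantee All Minimal
Actuator-Sensor Placements in Structured Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structural analysis describes the set $\Theta$ of all placements of the minimum number $p$ of dedicated actuators that make an $n$-state linear system controllable for almost all values of its gains. We ask how accurately the gains must be set for every placement in $\Theta$ to be controllable. Gains with magnitudes in $[e^{-R},e^{R}]$ and relative uncertainty $\tau$ are said to have $\log_2(R/\tau)$ bits of precision. For every sparsity pattern, with suitable nominal gains, $O(\log n)$ bits suffice for one placement and $\log_2|\Theta|+O(\log n)$ bits suffice for all of them. We prove that the second bound can hardly be improved in the worst case, whatever nominal gains are chosen, even for strongly connected systems with in- and out-degrees at most three. For $100\le p\le n^{1/5}$, the worst-case precision is of order $p\log n$. With $p$ unrestricted, it lies between $\Omega(n/\log^2 n)$ and $n+O(\log n)$. The main tool is a zero-sum cycle theorem for a family of bounded-degree graphs. The results carry over to sensor placement by transposition.
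\end{abstract}

\section{INTRODUCTION}

The gains of a large networked system are rarely known exactly. This is the usual reason for placing actuators by structural methods, which use only the locations of the nonzero gains. Pequito, Kar and Aguiar \cite{PKA} determined the minimum number of \emph{dedicated inputs}, each acting on one state, that makes a given pattern structurally controllable. They also studied the set $\Theta$ of \emph{all} placements attaining this minimum, from which a designer may choose on other grounds, such as cost or availability.

As $\Theta$ is finite, almost every plant with the given pattern is controllable from each member of $\Theta$, and so is every plant close enough to it. The size of this neighborhood decides whether the designer's freedom of choice survives uncertainty in the gains. Two questions follow:
\begin{itemize}
\item How much uncertainty can a well-chosen plant tolerate if one minimal placement has to work?
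\item How much can it tolerate if every minimal placement has to work?
\end{itemize}
We show that the two answers can be almost exponentially far apart.

\subsection*{Problem Statement}

Let $\bar A$ be an $n\times n$ pattern of zeros and nonzeros. A \emph{realization} of $\bar A$ is a real matrix $A$ with exactly this pattern, and its nonzero entries are its \emph{gains}. For a set $S$ of states, let $B_S$ consist of the columns of the identity matrix indexed by $S$, and consider
\[
\dot x=Ax+B_Su .
\]
The set $S$ is \emph{feasible} if $(A,B_S)$ is controllable for some realization. Write $p(\bar A)$ for the least size of a feasible set and $\Theta(\bar A)$ for the family of feasible sets of that size. These are the minimal feasible input configurations of \cite{PKA}.

Let $R\ge1$ and $0<\tau<1$. A realization $A$ has \emph{range} $R$ if all its gains have magnitude in $[e^{-R},e^{R}]$. It \emph{supports} a family $\mathcal F$ of feasible sets with \emph{tolerance} $\tau$ if $(A',B_S)$ is controllable for every $S\in\mathcal F$ and every real $A'$ with
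\[
|A'_{ij}-A_{ij}|\le\tau|A_{ij}|\quad\text{for all } i,j .
\]
\begin{itemize}
\item[$\mathcal P$] Determine the \emph{precision} $b(\bar A)$, defined as the infimum of $\log_2(R/\tau)$ over all $R,\tau$ for which some realization of range $R$ supports $\Theta(\bar A)$ with tolerance $\tau$.
\end{itemize}

Up to an additive constant, $\log_2(R/\tau)$ is the number of exponent and mantissa bits of a floating-point format with this range and rounding error. The nominal gains and their signs are chosen freely in $\mathcal P$, so a lower bound applies to every plant with the given pattern. Transposing $\bar A$ gives the corresponding problem for dedicated outputs. \hfill$\diamond$

\smallskip
Later work on the placement problem has given faster algorithms and allowed for costs and forbidden states \cite{PKAtac,Olshevsky,PKAcost}, with the same generic guarantee. The distance to uncontrollability \cite{Eising} concerns one numerical pair $(A,B)$. Strong structural controllability \cite{MY} asks that one placement work for all nonzero gains. We know of no earlier study of $\mathcal P$.

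The closest mathematical work concerns labelings of a graph by an abelian group in which no cycle sums to zero, a problem that arises in the design of erasure codes \cite{Gopalan,KLR,BDG}. Kane, Lovett and Rao \cite[Theorem 1.4]{KLR} used the representation theory of the symmetric group to show that $K_{N,N}$ requires a group of order at least $2^{N/2-2}$. Since $K_{N,N}$ has $N^2$ edges, their theorem and the reduction given below yield $\Omega(\sqrt n)$ bits. To go further we prove a comparable theorem for a sparse graph. The choice of graph matters, because planar graphs have polynomially bounded integer labelings with no zero-sum cycle \cite{TV}. For short cycles we adapt the closed-walk counting method of Janzer \cite{Janzer}, as refined in \cite{JS,KLLT}.

The contributions are: 1) a reduction from zero-sum cycles to $\mathcal P$; 2) matching bounds of order $p\log n$ on the worst-case precision when $100\le p\le n^{1/5}$; and 3) a lower bound of $\Omega(n/\log^2 n)$ for unrestricted $p$, which is optimal up to the factor $\log^2n$.

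Section II introduces the terminology and two graph lemmas. Section III states the main results, Section IV gives an example, and Section V lists what remains open. All proofs are in the appendices.

\section{PRELIMINARIES AND TERMINOLOGY}

\subsection{Structural Systems}

The digraph $\mathcal D(\bar A)$ has the states as its vertices, with an edge from $x_j$ to $x_i$ when $\bar A_{ij}\ne0$. We use the classical criterion in the following form.

\begin{theorem}[\cite{Lin,SP}]\label{lin}
A set $S$ is feasible if and only if every state is reachable from $S$ in $\mathcal D(\bar A)$ and the rows of $\bar A$ outside $S$ can be matched to distinct columns through nonzero entries. \hfill$\square$
\end{theorem}

Our lower bounds need an error in only one gain.

\begin{definition}
An $n\times n$ pattern $\bar A$ is \emph{$T$-fragile} if the following holds whenever $R/\tau<T$. For every realization of range $R$, one gain can be changed by a relative amount at most $\tau$ so that the resulting matrix $A'$ satisfies $\rank[A'\ B_S]<n$ for some $S\in\Theta(\bar A)$. \hfill$\square$
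\end{definition}

Such a pair $(A',B_S)$ has an uncontrollable mode at the origin. Hence a $T$-fragile pattern has $b(\bar A)\ge\log_2T$.

\subsection{Zero-Sum Cycles}

Let $G=(V,E)$ be a simple undirected graph and $\Gamma$ a finite abelian group. A \emph{labeling} assigns values $w(u,v)=-w(v,u)\in\Gamma$ to the two orientations of each edge. A cycle has distinct vertices, and it is \emph{zero-sum} if the labels along it add up to zero.

\begin{definition}
A graph is \emph{$Q$-forcing} if every labeling by an abelian group of order less than $Q$ has a zero-sum cycle. It is \emph{$(Q,\ell)$-forcing} if there is always such a cycle of length exactly $\ell$. \hfill$\square$
\end{definition}

\begin{lemma}\label{short}
For $N\ge k\ge2$, the graph $K_{N,N}$ is $\big((N/k^2)^{k-1},2k\big)$-forcing. \hfill$\square$
\end{lemma}

With a worse dependence on $k$, this also follows by applying \cite[Lemma 2.2]{Janzer} to the covering graph defined by the labeling. The next lemma is the main technical result of the paper.

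\begin{lemma}[Sparse Forcing Graphs]\label{sparse}
There is a constant $c_0>0$ such that, for all large $L$, an explicit graph of maximum degree four, with $(L+2)2^L$ vertices, $(2L+2)2^L$ edges and no isolated vertex, is $2^{c_02^L/L}$-forcing. \hfill$\square$
\end{lemma}

The proof of Lemma \ref{short} bounds the number of self-intersecting closed walks by a union bound. That argument breaks down for walks much longer than the square root of the number of vertices, since almost all of them intersect themselves. For Lemma \ref{sparse} we work directly with the Fourier coefficients of the label sum of a random \emph{self-avoiding} walk, and prove that each is either positive or exponentially small.

\section{MAIN RESULTS}

The results concern two matters:
\begin{itemize}
\item the precision that suffices for every pattern;
\item patterns for which nearly that much is necessary.
\end{itemize}

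\subsection*{Sufficient Precision}

\begin{theorem}\label{upper}
Let $\bar A$ have $n$ states and let $\mathcal F$ be a nonempty family of feasible sets. Some realization with all gains in $[1,2]$ supports $\mathcal F$ with tolerance $1/(400n^4|\mathcal F|)$. In particular,
\[
b(\bar A)\le\log_2|\Theta(\bar A)|+4\log_2n+9 .
\]
\hfill$\square$
\end{theorem}

Thus one placement, or polynomially many, can always be supported with $O(\log n)$ bits. Estimates of this type are familiar from the study of condition numbers \cite{BCL}; we give a short direct proof. The bound treats the placements as unrelated constraints. Since they all come from the maximum matchings of one graph, one might expect a much better bound to hold. The remaining results exclude this in the worst case.

\subsection*{Necessary Precision}

\begin{theorem}[From Cycles to Placements]\label{reduction}
Let $G=(V,E)$ have no isolated vertex, and let $Q>1$.
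\begin{itemize}
\item[i)] If $G$ is $Q$-forcing, put $p=|V|$ and $n=3|E|+|V|$.
\item[ii)] If $G$ is $(Q,\ell)$-forcing, put $p=\ell$ and $n=3|E|+(|V|+2)\ell$.
\end{itemize}
In either case there is a $Q/(8n^3)$-fragile pattern $\bar A$ with $n$ states and $p(\bar A)=p$, whose digraph is strongly connected and has in- and out-degrees at most three. \hfill$\square$
\end{theorem}

The two lemmas now give the following bounds.

\begin{theorem}[Few Dedicated Inputs]\label{few}
Let $p\ge4$ be even and $n\ge p^4$. There is a strongly connected pattern with at most $n$ states, in- and out-degrees at most three, and $p(\bar A)=p$, that is $T$-fragile for
\[
T=\frac1{8n^3}\Big(\frac n{p^4}\Big)^{(p-2)/4}.
\]
\hfill$\square$
\end{theorem}

\begin{theorem}[Many Dedicated Inputs]\label{many}
There is a constant $c>0$ such that, for all large $n$, some strongly connected pattern with at most $n$ states and in- and out-degrees at most three is $2^{cn/\log^2n}$-fragile. \hfill$\square$
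\end{theorem}

For the patterns of Theorem \ref{many}, gains of order one must be held to a tolerance of $2^{-\Omega(n/\log^2n)}$ if all of $\Theta$ is to be supported. If the tolerance is instead fixed, say at one percent, then some gain or its reciprocal must exceed $\exp(2^{\Omega(n/\log^2n)})$ in magnitude.

Let $b(n,p)$ be the largest value of $b(\bar A)$ over patterns with at most $n$ states and $p(\bar A)\le p$.

\begin{corollary}\label{cor}
The worst-case precision satisfies:
\begin{itemize}
\item[1)] for $100\le p\le n^{1/5}$,
\[
\tfrac{p-1}{60}\log_2n\le b(n,p)\le(p+4)\log_2n+9;
\]
\item[2)] if $p\to\infty$ and $p=n^{o(1)}$, then
\[
\tfrac14-o(1)\le\frac{b(n,p)}{p\log_2n}\le1+o(1);
\]
\item[3)] for all large $n$,
\[
cn/\log^2n\le b(n,n)\le n+4\log_2n+9 .
\]
\end{itemize}
\hfill$\square$
\end{corollary}

\section{AN ILLUSTRATIVE EXAMPLE}

The simplest form of the obstruction appears when two leaders drive $N=n-2\ge2$ followers:
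\[
\dot x_1=\dot x_2=0,\qquad \dot x_i=a_ix_1+c_ix_2\quad(3\le i\le n).
\]
Suppose that the nominal gains lie in $[1,2]$.

\noindent\textbf{Step 1} By Theorem \ref{lin}, a minimal placement actuates every state except two followers $i,j$, and any two may be left out. The only eigenvalue of $A$ is zero. The placement is therefore controllable exactly when $a_i/c_i\ne a_j/c_j$.

\noindent\textbf{Step 2} For one prescribed pair, the choice $(a_i,c_i,a_j,c_j)=(2,1,1,2)$ tolerates every $\tau<1/3$.

\noindent\textbf{Step 3} For all pairs at once, the $N$ ratios must be kept apart within $[1/2,2]$. Two of them differ by a factor of at most $4^{1/(N-1)}$. A relative error of $O(1/N)$ in one gain then makes a minimal placement uncontrollable.

Here the conflict involves two ratios and costs about $\log_2n$ bits. In Theorem \ref{reduction} a placement selects a whole cycle of $G$, and it fails when the product of the gain ratios around that cycle equals one.

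\section{CONCLUSIONS AND FURTHER RESEARCH}

Any one minimal placement can be guaranteed with logarithmically many bits of gain precision. Guaranteeing all of them can require almost linearly many, even in a sparse strongly connected system. These are worst-case statements, and we have not optimized the constant in Theorem \ref{many}, which is very small.

We have not closed the factor four in Corollary \ref{cor}.2) or the factor $\log^2n$ in Corollary \ref{cor}.3). Also, the lower bounds concern uncertain gains. They leave open whether exactly known integer gains of polynomial size can always make every minimal placement controllable.

\section*{APPENDIX A}

\subsection*{Proof of Lemma \ref{short}}

Suppose that a labeling by $\Gamma$ has no zero-sum cycle of length $2k$. For a character $\chi$ of $\Gamma$, let $M_\chi$ be the $2N\times2N$ Hermitian matrix with entry $\chi(w(u,v))/N$ for adjacent $u,v$, and zero otherwise. Put $T_j=\sum_\chi\operatorname{tr}M_\chi^{2j}$. Then $T_1=2|\Gamma|$, and the trivial character gives $T_k\ge2$. By orthogonality, $T_k$ counts the zero-sum closed walks of length $2k$, each with weight $|\Gamma|N^{-2k}$.

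Every such walk repeats a vertex, at two positions of the same parity. There are fewer than $k^2$ such pairs of positions. For a pair at distance $2a$, where $1\le a\le k-1$, the zero-sum walks with that repetition have total weight
\[
\sum_\chi\sum_v(M_\chi^{2a})_{vv}(M_\chi^{2k-2a})_{vv}.
\]
The numbers $\mu_j=(M_\chi^{2j})_{vv}$ are the moments of a measure on $[0,\infty)$. H\"older's inequality gives $\mu_a\mu_{k-a}\le\mu_1\mu_{k-1}$, and $\mu_1=1/N$. Summing, and applying H\"older's inequality again, we obtain
\[
T_k\le\frac{k^2}{N}T_{k-1}\le\frac{k^2}{N}\,T_1^{\frac1{k-1}}T_k^{\frac{k-2}{k-1}} .
\]
Hence $2|\Gamma|=T_1\ge T_k(N/k^2)^{k-1}\ge2(N/k^2)^{k-1}$. \hfill$\blacksquare$

\subsection*{Proof of Theorem \ref{upper}}

Let $a_1,\dots,a_\nu$ be the gains, where $\nu\le n^2$. The case $\nu=0$ is trivial. For each $S\in\mathcal F$ choose an $n\times n$ minor of the controllability matrix that is not the zero polynomial. The product $F$ of these minors is nonzero and has degree at most $D=n^2|\mathcal F|$.

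We use two classical inequalities \cite{BE}. By Bernstein's inequality, a trigonometric polynomial $f$ of degree at most $d$ has $\|f'\|_\infty\le d\|f\|_\infty$. By Chebyshev's inequality, the maximum modulus on $[-1,1]$ of a polynomial of degree at most $D$ is at most $4^D$ times its maximum modulus on $[-\frac12,\frac12]$.

Substitute $a_i=(3+\cos\theta_i)/2$, and let $\theta^*\in[0,\pi]^\nu$ maximize the modulus of
\[
J(\theta)=F(a(\theta))\prod_i\sin^D\theta_i .
\]
Vary $\theta_i$ alone over $[\pi/3,2\pi/3]$. Chebyshev's inequality and maximality give $\sin^D\theta_i^*\ge4^{-D}(\sqrt3/2)^D$, so $\sin\theta_i^*>1/5$.

Bernstein's inequality gives $|\partial_iJ|\le2D|J(\theta^*)|$ everywhere. Thus $J\neq0$ on the box $\|\theta-\theta^*\|_\infty\le r$, where $r=1/(10\nu D)$. On this box $\sin\theta_i\ge1/10$, so its image contains every $a$ with $\|a-a(\theta^*)\|_\infty\le r/20$. The gains $a(\theta^*)$ are at most two, and therefore support $\mathcal F$ with tolerance $r/40\ge1/(400n^4|\mathcal F|)$. The bound on $b(\bar A)$ follows with $R=1$. \hfill$\blacksquare$

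\subsection*{Proof of Theorem \ref{reduction}}

\emph{An auxiliary digraph.} We first build an acyclic digraph $\mathcal N$. For every edge $e=uv$ of $G$, take nodes $e$, $(u,e)$ and $(v,e)$, with arcs from $e$ to the other two. For each $v\in V$, join the nodes $(v,e)$ in a directed path, and call its last node $v^*$. In case i) this completes $\mathcal N$, and the sinks are the nodes $v^*$.

In case ii), identify $V$ with $\{1,\dots,|V|\}$ and add grid nodes $[i,j]$ for $1\le i\le|V|+1$ and $1\le j\le p$. For $i\le|V|$ add the arcs $i^*\to[i,1]$, $[i,j]\to[i+1,j]$ and, if $j<p$, $[i,j]\to[i,j+1]$. The sinks are the $p$ nodes of the last row. For any $i_1<\dots<i_p$, the nodes $i_s^*$ have disjoint paths to the sinks: follow row $i_s$ to column $p+1-s$, and then follow that column.

In both cases $\mathcal N$ has in- and out-degrees at most two. It has $p$ sinks $s_1,\dots,s_p$, each with an incoming arc. Call the other nodes $y_1,\dots,y_t$.

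\emph{The pattern.} The states are the nodes of $\mathcal N$ and $p$ new states $r_1,\dots,r_p$. Their number $n=t+2p$ is as stated. Write $y_0=r_p$ and $r_0=y_t$. The edges of $\mathcal D(\bar A)$ go
\begin{itemize}
\item from $y_{j-1}$ to $y_j$ and to each out-neighbor of $y_j$ in $\mathcal N$, for $1\le j\le t$;
\item from $r_{i-1}$ and from $s_i$ to $r_i$, for $1\le i\le p$.
\end{itemize}
All in- and out-degrees are at most three. The states $y_j$ and $r_i$ lie on one cycle, and each $s_i$ has an edge from and an edge to this cycle. The digraph is thus strongly connected.

For a realization $A$, denote by $h(y_j)$ the column of the state $y_{j-1}$. Its support consists of $y_j$ and the out-neighbors of $y_j$ in $\mathcal N$. These $t$ columns are the only ones that meet the $t+p$ rows indexed by nodes. Let $H$ be the resulting $(t+p)\times t$ submatrix. Since $\rank A\le t+p=n-p$, every feasible set has at least $p$ elements.

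\emph{Cycles give minimal placements.} Let $S$ be a set of $p$ nodes with disjoint paths to the sinks in $\mathcal N$. If a non-sink $y$ lies on one of the paths, match the column $h(y)$ to the row of the next node on that path. Otherwise match it to row $y$. Match row $r_i$ to column $s_i$. All rows outside $S$ are now matched, so $S$ is feasible by Theorem \ref{lin}. The sinks themselves form such a set. Hence $p(\bar A)=p$, and every such $S$ belongs to $\Theta(\bar A)$.

Let $C$ be a cycle of $G$ with vertices $v_1,\dots,v_\ell$ and edges $e_i=v_iv_{i+1}$, where $v_{\ell+1}=v_1$. In case ii) assume that $\ell=p$. The paths in $\mathcal N$ from $e_i$ to $v_i^*$ are disjoint. Let $S_C$ consist of $e_1,\dots,e_\ell$ together with, in case i), the sinks $v^*$ for $v\notin C$. By the above, $S_C\in\Theta(\bar A)$.

\emph{When $S_C$ fails.} Write $\mathbf 1_y$ for the unit vector of node $y$. Give each arc $y\to z$ of $\mathcal N$ the value $-h(y)_z/h(y)_y$. For an end $v$ of an edge $e$, let $g(e,v)$ be the product of the values on the path from $e$ to $v^*$. Modulo the column space of $H$, an edge $e=uv$ satisfies
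\[
\mathbf 1_e\equiv g(e,u)\mathbf 1_{u^*}+g(e,v)\mathbf 1_{v^*}.
\]
Put $\gamma(u,v)=-g(e,v)/g(e,u)$, so that $\gamma(v,u)=1/\gamma(u,v)$. With $\gamma_i=\gamma(v_i,v_{i+1})$ and $\Pi_C=\gamma_1\cdots\gamma_\ell$, a telescoping sum gives
\[
\sum_{i=1}^\ell\frac{\gamma_1\cdots\gamma_{i-1}}{g(e_i,v_i)}\,\mathbf 1_{e_i}\equiv(1-\Pi_C)\,\mathbf 1_{v_1^*}.
\]
If $\Pi_C=1$, the square matrix formed by $H$ and the unit vectors of $S_C$ is singular. The rows of $[A\ B_{S_C}]$ indexed by nodes are then dependent.

\emph{Rounding.} Let $A$ have range $R$, with $R/\tau<Q/(8n^3)$. The paths defining $\gamma(u,v)$ have at most $n$ arcs in total, so $\big|\ln|\gamma(u,v)|\big|\le2Rn$. Let $\omega(u,v)$ be an integer nearest to $(n/\tau)\ln|\gamma(u,v)|$, with ties broken so that $\omega(v,u)=-\omega(u,v)$. Around any cycle, the sum of $\omega$ has absolute value less than $q=\lfloor3n^3R/\tau\rfloor+1$.

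Label $(u,v)$ by the sign of $\gamma(u,v)$ and the residue of $\omega(u,v)$, in the group $\{\pm1\}\times\mathbb Z_q$. Its order is at most $8n^3R/\tau<Q$. So there is a zero-sum cycle $C$, of length $p$ in case ii). On $C$ the integers $\omega$ add up to exactly zero. Therefore $\Pi_C>0$ and $|\ln\Pi_C|\le\tau/2$, which gives $|\Pi_C-1|\le\tau$.

Multiply the entry of $h(e_1)$ in row $(v_1,e_1)$ by $\Pi_C$. This multiplies $g(e_1,v_1)$ by $\Pi_C$ and changes no other $g(e,v)$. The product around $C$ becomes one, and $S_C$ fails. \hfill$\blacksquare$

\subsection*{Proof of Theorems \ref{few} and \ref{many}}

For Theorem \ref{few}, take $k=p/2$ and $N=\lfloor\sqrt{n/6}\rfloor$. As $n\ge p^4\ge256$, we have $N\ge\sqrt n/4\ge p$. Apply Lemma \ref{short} and Theorem \ref{reduction}.ii). The pattern has $3N^2+(2N+2)p\le6N^2\le n$ states, and $Q=(4N/p^2)^{p/2-1}\ge(n/p^4)^{(p-2)/4}$. Here $Q>1$, because in fact $N>\sqrt n/4$.

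For Theorem \ref{many}, take the largest $L$ with $(7L+8)2^L\le n$, and apply Lemma \ref{sparse} and Theorem \ref{reduction}.i). Then $2^L/L=\Omega(n/\log^2n)$, and the factor $8n^3$ is absorbed by reducing the constant. \hfill$\blacksquare$

\subsection*{Proof of Corollary \ref{cor}}

The upper bounds follow from Theorem \ref{upper} and $|\Theta|\le\min\{n^p,2^n\}$. For even $p$ with $100\le p\le n^{1/5}$, Theorem \ref{few} gives
\[
b(n,p)\ge\big(\tfrac{p-2}{20}-3\big)\log_2n-3\ge\tfrac p{60}\log_2n .
\]
For odd $p$, use $p-1$. The same theorem gives the lower bound in 2), and Theorem \ref{many} gives the one in 3). \hfill$\blacksquare$

\section*{APPENDIX B}

This appendix proves Lemma \ref{sparse}. We define the graph and a random closed walk in it, prove two estimates for the walk, and then combine them. Complex conjugation is denoted by a bar.

\subsection*{The graph and the walk}

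Start with the butterfly graph. Its vertices are the pairs $(t,z)$ with $0\le t\le L$ and $z\in\{0,1\}^L$, and $(t-1,z)$ is adjacent to $(t,\tilde z)$ when $z$ and $\tilde z$ agree outside coordinate $t$. Call the vertices of layer $0$ \emph{left ports} and those of layer $L$ \emph{right ports}. The \emph{mate} $u'$ of a left port $u$ is obtained by flipping its last bit. The mate $v'$ of a right port $v$ is obtained by flipping its first bit. Join each pair of mates to a new vertex, their \emph{hub}. This graph has the degree bound and the size stated in Lemma \ref{sparse}.

The \emph{route} between a left port $u$ and a right port $v$ is the path from the hub of $u$ to the hub of $v$ through the vertices
\[
(t,\ v_1\cdots v_t\,u_{t+1}\cdots u_L),\qquad0\le t\le L .
\]
For independent uniform $u$ and $v$, each vertex of the route is uniform in its layer, and each hub is uniform on its side. Such a route therefore meets any given route with probability at most
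\[
\eta=(L+5)2^{-L}.
\]

Let $m\ge8$ be a multiple of four. For $i\in\mathbb Z_m$, let $X_i$ be independent uniform ports, left for odd $i$ and right for even $i$. Let $\rho_i$ be the route between $X_i$ and $X_{i+1}'$, traversed from the hub of $X_i$ to the hub of $X_{i+1}$. These routes form a closed walk. Call a pair $\{i,j\}$ \emph{distant} if $j\notin\{i-1,i,i+1\}$. Let $\mathcal E$ be the event that $\rho_i$ and $\rho_j$ are vertex-disjoint for all distant pairs.

On $\mathcal E$ the walk is a cycle. Indeed, $\rho_{i-1}$ and $\rho_i$ use the mates $X_i'$ and $X_i$, so they differ in every layer except possibly the layer of ports on the opposite side. If they met there, or at a hub on that side, then $X_{i-1}$ and $X_{i+1}$ would have the same hub. That hub would lie on both $\rho_{i-1}$ and $\rho_{i+1}$.

For a complex function $K(u,v)$ of a left and a right port, with $|K|\le1$, put
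\[
f_i=\begin{cases}K(X_i,X_{i+1}'),& i\text{ odd},\\[2pt]
\overline{K(X_{i+1}',X_i)},& i\text{ even},\end{cases}
\]
and
\[
Z[K]=\Ex\Big[1_{\mathcal E}\prod_if_i\Big].
\]
\emph{The number $Z[K]$ is real.} The substitution $X_i\mapsto X_{-i}'$ preserves the distribution and reverses the walk. It thus preserves $\mathcal E$ and conjugates the product.

\subsection*{Partial products}

A \emph{partial product} $\sigma$ is specified by a set $\Lambda\subseteq\mathbb Z_m$, a set $\mathcal C$ of distant pairs in $\Lambda$, and prescribed values for some of the variables $X_i$, which are said to be \emph{pinned}. The \emph{ends} of an index $i$ are $X_i$ and $X_{i+1}$. An index in $\Lambda$ is \emph{free}, \emph{half-pinned} or \emph{fixed} when zero, one or two of its ends are pinned, respectively. Define
\[
I_\sigma=\prod_{i\in\Lambda\text{ not fixed}}f_i\ \prod_{\{i,j\}\in\mathcal C}1[\rho_i\cap\rho_j=\emptyset]
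\]
and $\val(\sigma)=\Ex_\sigma I_\sigma$, where $\Ex_\sigma$ averages over the unpinned variables. We use three elementary facts.

First, let $\xi$ be a function of some of the variables. Conditioning on these variables gives
\begin{equation}\label{pin}
|\Ex_\sigma[\xi I_\sigma]|\le\Ex_\sigma|\xi|\cdot\max_{\sigma'}|\val(\sigma')|,
\end{equation}
where $\sigma'$ ranges over the ways of pinning them. This holds because the factors $f_i$ that become fixed have modulus at most one. It remains true if some of those factors are omitted on the left.

Second, indicators $J_1,\dots,J_s$ satisfy
\begin{equation}\label{first}
\prod_{a}J_a=1-\sum_a(1-J_a)\prod_{d<a}J_d .
\end{equation}

Third, if $\{i,j\}$ is distant and $i$ is free, then $\rho_i$ meets $\rho_j$ with probability at most $\eta$ under $\Ex_\sigma$. This is because $\rho_i$ is uniform and independent of $\rho_j$.

The next proof is an induction on ratios of partition functions, in the manner of the zero-freeness arguments of Shearer and Dobrushin; see \cite{SS}.

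\begin{lemma}[Nonvanishing]\label{nonzero}
If $|K|\le1$ and $\kappa=\Ex_{u,v}|K(u,v)-1|+m\eta\le2^{-25}$, then
\[
|Z[K]|\ge(1-2^{24}\kappa)^m>0 .
\]
\hfill$\square$
\end{lemma}

\subsection*{Proof of Lemma \ref{nonzero}}

Call $\sigma$ \emph{full} if $\mathcal C$ contains all distant pairs of free indices. Let $Z(\Lambda)$ be the value of the full partial product on $\Lambda$ with nothing pinned. Then $Z(\emptyset)=1$ and $Z(\mathbb Z_m)=Z[K]$. It suffices to prove that, for $i\in\Lambda$,
\begin{equation}\label{ratio}
|Z(\Lambda)-Z(\Lambda-i)|\le2^{24}\kappa\,|Z(\Lambda-i)| .
\end{equation}

\emph{Deleting an index.} Let $\sigma-i$ be obtained by deleting $i$ and all pairs containing it. Suppose that $i$ is free, and let $J$ be the product of the indicators of those pairs. Then
\[
I_\sigma-I_{\sigma-i}=\big((f_i-1)J+(J-1)\big)I_{\sigma-i}.
\]
Apply \eqref{pin} to the first term with $\xi=f_i-1$. Expand the second term by \eqref{first}, and apply \eqref{pin} to each of its fewer than $m$ summands with $\xi=1[\rho_i\cap\rho_j\ne\emptyset]$. This gives
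\begin{equation}\label{delete}
|\val(\sigma)-\val(\sigma-i)|\le\kappa\max_{\sigma'}|\val(\sigma')| .
\end{equation}
Each $\sigma'$ here arises from $\sigma$ by pinning the ends of $i$ and of at most one other index, and deleting some pairs that contain $i$. At most six indices change status, and at most four become half-pinned. If $\sigma$ is full, so are $\sigma-i$ and $\sigma'$.

Inequality \eqref{delete} also holds if $i$ is fixed, no index is half-pinned, and $\val(\sigma)\ne0$. In that case there is no factor $f_i$, and the indicators of pairs of fixed indices all equal one. Every remaining pair $\{i,j\}$ has $j$ free, so the same expansion applies.

\emph{The induction.} Assume \eqref{ratio} for all sets of size at most $s$. For these sets, $|Z(\Lambda-i)|\le2|Z(\Lambda)|$. Let $\sigma$ be full, with a set $F$ of at most $s$ free indices, $h_1$ half-pinned indices and $h_2$ fixed indices. We claim that
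\begin{equation}\label{claim}
|\val(\sigma)|\le\Phi(\sigma):=8^{h_1}2^{h_2}|Z(F)| .
\end{equation}
We use a second induction, on $|\Lambda|$ plus the number of unpinned variables. We may assume that $\val(\sigma)\neq0$. Every $\sigma'$ in \eqref{delete} has more pinned variables than $\sigma$, and
\[
\Phi(\sigma')\le8^4\cdot2^6\cdot2^6\,\Phi(\sigma)=2^{24}\Phi(\sigma).
\]
The right side of \eqref{delete} is therefore at most $\Phi(\sigma)/2$. There are three cases.

If $h_1=h_2=0$, then $\val(\sigma)=Z(F)$.

If $h_1=0<h_2$, delete a fixed index $i$. Then $\Phi(\sigma-i)=\Phi(\sigma)/2$, and \eqref{delete} gives \eqref{claim}.

If $h_1>0$, let $j$ be half-pinned, with unpinned end $Y$. Let $i$ be the other index of $\mathbb Z_m$ with end $Y$. If $i\notin F$, pinning $Y$ leaves $F$ unchanged and turns one or two half-pinned indices into fixed ones. This does not increase $\Phi$, so \eqref{pin} gives \eqref{claim}. If $i\in F$, pinning $Y$ in $\sigma-i$ gives
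\[
|\val(\sigma-i)|\le8^{h_1-1}2^{h_2+1}|Z(F-i)|\le\Phi(\sigma)/2,
\]
and \eqref{delete} again gives \eqref{claim}.

Finally, let $|\Lambda|=s+1$ and apply \eqref{delete} with nothing pinned. The free indices of each $\sigma'$ form a subset of $\Lambda-i$ that omits at most five elements. By \eqref{claim}, $|\val(\sigma')|\le2^{24}|Z(\Lambda-i)|$. This proves \eqref{ratio}. \hfill$\blacksquare$

\smallskip
The second estimate uses cancellation between consecutive routes. Put
\[
\lambda_i=\Ex\,\big|\Ex[f_{i-1}f_i\mid X_{i-1},X_{i+1}]\big| .
\]
This depends only on the parity of $i$. Explicitly,
\begin{align*}
\lambda_0&=\Ex_{u,\tilde u}\big|\Ex_v K(u,v')\overline{K(\tilde u,v)}\big|,\\
\lambda_1&=\Ex_{v,\tilde v}\big|\Ex_u\overline{K(u',v)}K(u,\tilde v)\big| .
\end{align*}

\begin{lemma}[Decay]\label{decay}
Let $|K|\le1$ and $0<\delta<1$. If $\min\{\lambda_0,\lambda_1\}\le1-\delta$ and $m\eta\le\delta/8$, then $|Z[K]|\le e^{-\delta m/8}$. \hfill$\square$
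\end{lemma}

\subsection*{Proof of Lemma \ref{decay}}

Choose $i_0$ with $\lambda_{i_0}\le1-\delta$. For $i\equiv i_0\pmod4$, call $\{X_{i-1},X_i,X_{i+1}\}$ a \emph{window}. There are $m/4$ windows, and the ends of any index meet at most one of them. Let $M_s$ be the largest $|\val(\sigma)|$ over partial products with $\Lambda=\mathbb Z_m$, arbitrary $\mathcal C$, and at least $s$ windows that contain no pinned variable. Then $M_s\le1$, also for $s\le0$.

Take such a $\sigma$ with $s\ge1$, and an unpinned window centered at $X_i$. The indices $i-1$ and $i$ are free. Apply \eqref{first} to the at most $2m$ pairs that contain one of them.

In the leading term, $X_i$ occurs only in $f_{i-1}f_i$. Average over $X_i$ and then pin the window. By \eqref{pin}, this term has modulus at most $\lambda_iM_{s-1}$. In each other term, pin the ends of the two routes that are required to meet. This affects at most two windows, so the term has modulus at most $\eta M_{s-2}$. Hence
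\[
M_s\le(1-\delta)M_{s-1}+\tfrac\delta4M_{s-2}.
\]
As $1-\delta/2\ge1/2$, induction gives $M_s\le(1-\delta/2)^s$. Take $s=m/4$. \hfill$\blacksquare$

\subsection*{Proof of Lemma \ref{sparse}}

Fix an absolute constant $\delta>0$ so small that $\varepsilon=\sqrt{2\delta}$ satisfies
\[
\varepsilon+\sqrt{2\delta+4\varepsilon}\le2^{-26}.
\]
Let $m$ be the largest multiple of four with $m\eta\le2^{-29}\delta$. For large $L$ we have $m\ge8$ and $m=\Omega(2^L/L)$.

Consider a labeling by $\Gamma$. For a character $\chi$, let $K_\chi(u,v)$ be the value of $\chi$ at the label sum of the route from $u$ to $v$. By orthogonality,
\begin{equation}\label{fourier}
|\Gamma|\Pr[\mathcal E\text{ and the walk is zero-sum}]=\sum_\chi Z[K_\chi].
\end{equation}
By Lemma \ref{nonzero}, the trivial character contributes
\[
Z[1]=\Pr[\mathcal E]\ge(1-\delta/32)^m\ge e^{-\delta m/16}.
\]
We show that every $K=K_\chi$ satisfies $Z[K]\ge-e^{-\delta m/8}$. By Lemma \ref{decay} we may assume that $\lambda_0,\lambda_1>1-\delta$. In this case we prove that $Z[K]>0$.

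\emph{Step 1: $K$ is close to a product.} Choose $\tilde u$ for which the average over $u$ in the formula for $\lambda_0$ is at least $1-\delta$. Put $\psi_0(v)=K(\tilde u,v')$. Let $\varphi_0(u)$ be a complex number of modulus one with the same argument as $\Ex_vK(u,v)\overline{\psi_0(v)}$. Since $|K|=|\psi_0|=1$,
\[
\Ex|K-\varphi_0\psi_0|^2\le2\delta,
\]
and so $\Ex|K-\varphi_0\psi_0|\le\varepsilon$.

\emph{Step 2: the factors agree on mates, up to sign.} Replacing $K$ by $\varphi_0\psi_0$ changes each $\lambda_i$ by at most $2\varepsilon$. Therefore
\[
\Ex_u\overline{\varphi_0(u')}\varphi_0(u)\quad\text{and}\quad\Ex_v\psi_0(v')\overline{\psi_0(v)}
\]
have modulus at least $1-\delta-2\varepsilon$. Both are real, because taking mates is an involution. Let $s_1,s_2\in\{\pm1\}$ be their signs. Then
\[
\Ex_u|\varphi_0(u')-s_1\varphi_0(u)|^2\le2\delta+4\varepsilon,
\]
and likewise for $\psi_0$ with $s_2$. Redefine each function on one member of every pair of mates. This gives functions $\varphi,\psi$ of modulus one with $\varphi(u')=s_1\varphi(u)$ and $\psi(v')=s_2\psi(v)$ for all ports. Each function changes by at most $\frac12\sqrt{2\delta+4\varepsilon}$ on average. Thus $\tilde K=K/(\varphi\psi)$ satisfies $\Ex|\tilde K-1|\le2^{-26}$.

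\emph{Step 3: the sign of $Z[K]$.} In $\prod_if_i$, the factors $\varphi$ and $\psi$ contribute $s_1$ at each visit to a left hub and $s_2$ at each visit to a right hub. Since $m/2$ is even, $Z[K]=Z[\tilde K]$. For $0\le t\le1$, the function $K_t=1+t(\tilde K-1)$ satisfies the hypotheses of Lemma \ref{nonzero}. So $Z[K_t]$ is real, continuous in $t$ and never zero. It is positive at $t=0$, and hence at $t=1$.

The right side of \eqref{fourier} is therefore at least
\[
e^{-\delta m/16}-|\Gamma|e^{-\delta m/8},
\]
which is positive if $|\Gamma|<e^{\delta m/16}$. For every such group, some outcome of the walk is a zero-sum cycle. As $m=\Omega(2^L/L)$, the lemma follows. \hfill$\blacksquare$

\end{document}
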